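\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{assump}{Assumption}
\newtheorem{problem}{Problem}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\diag}{diag}
\newcommand{\B}{\mathbb{B}}
\newcommand{\U}{\mathcal{U}}

\begin{document}
\title{Robust Global Tracking on $\mathrm{SE}(3)$ in Order-Optimal Time with Any Positive Actuation Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This letter addresses global position and attitude tracking for a rigid body with single-axis thrust and full torque actuation. The inputs are confined to a compact convex set that has a zero-torque point in its interior. The reference can be any trajectory whose feedforward input keeps a positive distance, however small, inside the boundary of that set, provided that its angular velocity and the first two derivatives of its thrust are bounded. Inverted flight is included, and no preview is used. A finite-dimensional hybrid feedback is shown to achieve exact tracking from every initial state within time $C(1+t^*)$, where $t^*$ is the minimum time attainable with full knowledge of the future reference and $C$ does not depend on the initial state. The closed loop is robustly globally asymptotically stable and semi-globally exponentially stable with every rate. Disturbances and measurement noise below a threshold, which is the same for all initial states, leave a proportional residual error. Converse results show that the margin cannot be zero and that global exponential stability is impossible. For bounded references and vehicles that can deliver full thrust at zero torque, one planning step lowers the factor multiplying $t^*$ to $1+\varepsilon$, up to an additive term affine in the initial spin rate.
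\end{abstract}

\section{Introduction}

\subsection{Motivation and Literature Review}

\IEEEPARstart{A}{gile} thrust-propelled vehicles fly close to the limits of their actuators. Two questions then arise for a tracking controller: which references can it acquire from an arbitrary state, and how quickly? Both are complicated by underactuation and by the topology of $\mathrm{SO}(3)$, which rules out global stabilization by continuous state feedback \cite{bhat}.

Hybrid controllers overcome the topological obstruction and provide global asymptotic tracking \cite{casau,naldi,basso}. Simultaneous thrust and torque limits were treated in \cite{martins24}. The closest result is due to Martins, Cardeira, and Oliveira \cite[Theorem 4]{martins26}, who obtain robust global asymptotic and semi-global exponential tracking under both limits. Their theorem leaves room in three respects. First, the reference must remain upright and satisfy worst-case inequalities that can greatly overstate the input it needs. Second, convergence is asymptotic, with a guaranteed rate that depends on the set of initial conditions. Third, robustness is deduced from well-posedness, which gives no perturbation level valid for all initial conditions.

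Other results relax different restrictions. The predictive design in \cite{yang} enforces a thrust limit and is semi-globally asymptotically stable, with upright references and unconstrained torque. The controller in \cite{willebeek} admits references through free fall, with practical convergence and no upper limit on thrust. Global finite-time tracking is available for the fully actuated attitude subsystem \cite{gui}.

\subsection{Contributions}

This work strengthens the conclusion of \cite[Theorem 4]{martins26} and weakens its hypothesis.
\begin{itemize}
\item \emph{References.} The feedforward input only needs some positive margin inside the input set. As in \cite{martins26}, the reference has bounded angular velocity and a thrust with two bounded derivatives, and its future is unknown. The margin cannot be reduced to zero.
\item \emph{Convergence.} Tracking becomes exact within time $C(1+t^*)$, where $t^*$ is the minimum time with full preview. The stability properties obtained in \cite{martins26} are retained, and the exponential estimate holds with every rate.
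\item \emph{Robustness.} All sufficiently small disturbances and measurement errors are tolerated, uniformly in the initial state, with a linear gain.
\item \emph{Leading constant.} If the reference position and velocity are bounded and full thrust is available at zero torque, as in \cite{martins26}, a two-stage variant settles within $(1+\varepsilon)t^*+C_\varepsilon(1+\|\omega(0)\|)$, also under small perturbations.
\end{itemize}

The main obstacle is that a small margin cannot cancel the difference between the gyroscopic torques of the vehicle and of the reference. The controller therefore records the reference angular momentum, joins the recorded path, and replays it slightly faster than real time until the delay has almost vanished. Small maneuvers then remove the attitude and position errors.

Several ingredients have precedents. Following a target with a shrinking delay is an idea from pursuit games (see, e.g., \cite{chikrii}), and the supervisor resembles throw-and-catch control \cite{sanfelice}. The maneuvers combine differential flatness \cite{mellinger}, iterative steering \cite{lucibello}, and one of the attitude errors studied in \cite{bullo}. The horizon rule is a discrete analogue of Korobov's controllability function \cite{korobov}, and the use of a clock to tolerate noise follows \cite{sontag}. The contribution lies in the guarantees above and in the finite-memory construction that delivers them.

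\subsection{Organization}

Sections~\ref{s2} and~\ref{s3} fix the notation and the problem. Section~\ref{s4} designs a sampled position law. Section~\ref{s5} builds the hybrid controller and proves the main result, Theorem~\ref{t:main}. Section~\ref{s6} studies optimality, Section~\ref{s7} gives two examples, and Section~\ref{s8} concludes.

\section{Notation and Preliminaries}\label{s2}

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\B^n$ the closed unit ball, $e_i$ the standard basis vectors, and $[a]_\times b=a\times b$. For a tuple of vectors or matrices, $|\cdot|$ is the sum of the norms of its entries. The map $\sat_M(a)=Ma/\max\{\|a\|,M\}$ is the projection onto $M\B^3$ and is $1$-Lipschitz.

For $Q\in\mathrm{SO}(3)$, let $\Log Q=\{\theta\in\pi\B^3:\exp[\theta]_\times=Q\}$. This map has nonempty values and a closed graph. The rotation angle $\|\theta\|$ is a Lipschitz function of $Q$, and $\|Q-I\|\le\|\theta\|\le\frac{\pi}{2}\|Q-I\|$. For $F\in\mathbb{R}^3$ with $e_3^\top F>0$ and $b=F/\|F\|$, the rotation
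\[
S(F)=I+[e_3\times b]_\times+\frac{[e_3\times b]_\times^2}{1+e_3^\top b}
\]
is smooth in $b$, maps $e_3$ to $b$, and equals $I$ when $b=e_3$.

Hybrid systems and hybrid time $(t,j)$ are understood as in \cite{goebel}. The hybrid basic conditions require closed flow and jump sets, on which the flow and jump maps are nonempty, outer semicontinuous, and locally bounded, with the flow map convex-valued. They imply well-posedness \cite[Theorem 6.30]{goebel}. For a well-posed system, a compact globally pre-asymptotically stable set is robustly $\mathcal{KL}$ pre-asymptotically stable \cite[Definition 7.18, Theorem 7.21]{goebel}. This is the meaning of robust global asymptotic stability here and in \cite{martins26}.

\section{Problem Statement}\label{s3}

The state $x=(p,v,R,\omega)\in\mathbb{R}^6\times\mathrm{SO}(3)\times\mathbb{R}^3$ obeys
\begin{equation}\label{plant}
\begin{aligned}
\dot p&=v, & \dot v&=-ge_3+\tfrac{T}{m}Re_3+\Delta_v,\\
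\dot R&=R[\omega]_\times, & J\dot\omega&=[J\omega]_\times\omega+\tau+\Delta_\omega,
\end{aligned}
\end{equation}
where $m>0$ and $J=J^\top\succ0$. The input $(T,\tau)$ must belong to a compact convex set $\U\subset\mathbb{R}_{\ge0}\times\mathbb{R}^3$. This covers separate thrust and torque limits as well as limits on individual rotors. Let $\bar T$ be the largest thrust in $\U$, and put $A=\bar T/m$. The momentum $\Pi=J\omega$ satisfies
\[
\dot\Pi=f(\Pi)+\tau+\Delta_\omega,\qquad f(\Pi)=\Pi\times J^{-1}\Pi,
\]
and $\Pi^\top f(\Pi)=0$.

The controller receives a measurement $\hat x=(\hat p,\hat v,\hat R,\hat\omega)$ with $\hat R\in\mathrm{SO}(3)$, and $\hat\Pi=J\hat\omega$. A \emph{perturbation of size} $d\in[0,1]$ consists of measurable disturbances and measurement errors such that $\|\Delta_v\|$, $\|\Delta_\omega\|$, and $|\hat x-x|$ never exceed $d$.

\begin{assump}\label{a1}
Constants $\delta,K>0$ are given, and the set $\U_\delta=\{a:a+\delta\B^4\subset\U\}$ contains a point $(T_0,0)$. The reference $x_d=(p_d,v_d,R_d,\omega_d)$ solves the unperturbed system \eqref{plant} with an input $(T_d,\tau_d)$, where $T_d$ has a Lipschitz derivative. For almost all $t\ge0$,
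\[
(T_d,\tau_d)\in\U_\delta,\qquad \max\{\|\omega_d\|,|\dot T_d|,|\ddot T_d|\}\le K.
\]
\end{assump}

The Appendix shows that every position and heading reference admitted in \cite{martins26} satisfies Assumption~\ref{a1}. Throughout, $C$ denotes positive constants that depend only on $m,J,\U,\delta,K$ and may change between occurrences.

Let $\tilde p=p-p_d$, $\tilde v=v-v_d$, $\tilde\omega=\omega-\omega_d$, $\Pi_d=J\omega_d$, and
\[
E=|x-x_d|,\qquad \rho=\|\tilde p\|^{1/2}+\|\tilde v\|+\|\tilde\omega\|,
\]
with $\rho_0=\rho(0)$. Under any input in $\U$, one has $\|\dot{\tilde v}\|\le2A+1$ and $\frac{d}{dt}\|\Pi\|\le C$. Integration gives
\begin{equation}\label{growth}
\rho(t)\le C(1+\rho_0+t).
\end{equation}
The \emph{minimum time} $t^*$ is the infimum of the times $t$ at which some measurable input in $\U$ steers the unperturbed system from $x(0)$ to $x_d(t)$. That input may depend on the entire reference.

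\begin{problem}\label{p1}
Design a finite-dimensional hybrid feedback with values in $\U$ that reads only the current values of $\hat x,x_d,T_d,\dot T_d,\ddot T_d,\tau_d$. It must provide robust global asymptotic and semi-global exponential tracking. In addition, $E(t)\le Cd$ must hold for all $t\ge C(1+t^*)$ whenever $d\le\bar d$, where $\bar d>0$ is independent of the initial state.
\end{problem}

\section{Sampled Saturated Position Tracking}\label{s4}

Position errors are corrected by maneuvers of unit duration. For $y_1,y_2\in\mathbb{R}^3$ and $s\in[0,1]$, consider the acceleration
\begin{equation}\label{u}
u(s)=30s^2(1-s)^2\big(y_2+7(1-2s)(2y_1-y_2)\big).
\end{equation}
Both $u$ and $u'$ vanish at $s=0$ and $s=1$. Moreover, $\int_0^1u\,ds=y_2$ and $\int_0^1(1-s)u\,ds=y_1$. A double integrator driven by $u$ thus has the sampled model
\begin{equation}\label{sampled}
z^+=(z_1+z_2+y_1,\;z_2+y_2)+\Delta,
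\end{equation}
where $z=(z_1,z_2)$ and $\Delta$ collects the errors made in one period.

Fix a saturation level $M>0$ and put $\alpha=M/6$. For an integer $n\ge1$, define $P=z_1/n^2$, $Z=3P+z_2/n$, and the norm
\begin{equation}\label{norm}
\|z\|_n=\|P\|+2\|Z\|\le\frac{7\|z_1\|}{n^2}+\frac{2\|z_2\|}{n}.
\end{equation}
The feedback selects any horizon $n$ in
\[
\mathcal N(z)=\{n\ge1:\|z\|_n\le\alpha,\ \|z\|_i\ge\alpha\text{ for }1\le i<n\}
\]
and sets
\begin{equation}\label{law}
\begin{aligned}
y_1&=(3-1/n)P-(2-1/n)Z,\\
y_2&=(6-3/n)P-(5-4/n)Z.
\end{aligned}
\end{equation}

\begin{thm}\label{t:pos}
The map $\mathcal N$ has nonempty values and a closed graph. Every $n\in\mathcal N(z)$ satisfies
\begin{equation}\label{horizon}
n\le1+(14\|z_1\|/\alpha)^{1/2}+4\|z_2\|/\alpha,
\end{equation}
and \eqref{law} gives $\|y_1\|,\|y_2\|\le\min\{M,42|z|\}$. If $n=1$, then $z^+=\Delta$. If $|\Delta|\le\alpha/30$, then every $n^+\in\mathcal N(z^+)$ satisfies $n^+\le\max\{n-1,1\}$.
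\end{thm}

\begin{proof}
By \eqref{norm}, $\|z\|_i<\alpha$ for every integer $i>(14\|z_1\|/\alpha)^{1/2}+4\|z_2\|/\alpha$. This proves \eqref{horizon} and shows that there is a least $n$ with $\|z\|_n\le\alpha$, which belongs to $\mathcal N(z)$. The graph is closed because the defining inequalities are not strict. The input bounds follow from $\|y_1\|,\|y_2\|\le6\|z\|_n$.

Substituting $z_1=n^2P$ and $z_2=n(Z-3P)$ in \eqref{sampled} yields
\[
z^+-\Delta=\frac{n-1}{n}
\begin{pmatrix}(n-1)^2P+(n-1)Z\\-3(n-1)P+(n-4)Z\end{pmatrix}.
\]
For $n=1$ this vanishes. If also $|\Delta|\le\alpha/30$, then $\|z^+\|_1\le7|\Delta|<\alpha$ and $n^+=1$.

For $n\ge2$, the coordinates of $z^+-\Delta$ at horizon $n-1$ are
\[
P^+=(1-1/n)P+Z/n,\qquad Z^+=(1-1/n)Z.
\]
Hence $\|z^+-\Delta\|_{n-1}\le(1-\frac1{2n})\alpha$. Also, $\|\Delta\|_{n-1}\le14|\Delta|/n<\alpha/(2n)$. Therefore $\|z^+\|_{n-1}<\alpha$, which forces $n^+\le n-1$.
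\end{proof}

\section{Saturated Global Trajectory Tracking}\label{s5}

The first step is to realize \eqref{u} while reducing the attitude error. Multiplying an attitude trajectory on the left by a constant rotation does not change its torque. Consequently, even a large error $RR_d^\top$ can be corrected with a small margin once $\tilde\omega$ is small.

For $y=(y_1,\dots,y_4)\in(M\B^3)^4$ and $s\in[0,1]$, define
\begin{equation}\label{plan}
\begin{aligned}
\eta&=s^2(3-2s)y_3+s(1-s)^2y_4,\\
F&=T_de_3+mR_d^\top u(s),\\
R_c&=\exp([\eta]_\times)R_dS(F),\qquad[\omega_c]_\times=R_c^\top\dot R_c,
\end{aligned}
\end{equation}
and the input
\begin{equation}\label{input}
T=\|F\|,\qquad\tau=J\dot\omega_c-[J\omega_c]_\times\omega_c.
\end{equation}
Derivatives are taken along the reference, with $\dot s=1$ and $\dot y=0$, so only current reference values are involved.

A maneuver can start when $\|\hat\omega-\omega_d\|\le M$. At that instant, set $z=(\hat p-p_d,\hat v-v_d)$ and $Q=\hat RR_d^\top$, choose $\theta\in\Log Q$, take $y_1,y_2$ from \eqref{law}, and put
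\begin{equation}\label{y34}
y_3=-\sat_M(\theta),\qquad y_4=R_d(\hat\omega-\omega_d).
\end{equation}

\begin{lem}\label{l:man}
Under Assumption~\ref{a1}, there are $M,d_1>0$, depending only on $m,J,\U,\delta,K$, with the following properties.

(a) For all $y\in(M\B^3)^4$ and $s\in[0,1]$, the input \eqref{input} belongs to $\U$ and is within $C|y|$ of $(T_d,\tau_d)$. It is smooth in its arguments and affine in $(\tau_d,\ddot T_d)$.

(b) Suppose a maneuver is executed on $[t_k,t_k+1]$ and $d\le d_1$. Mark the values at $t_k+1$ by a plus sign. Then \eqref{sampled} holds, and
\begin{subequations}
\begin{align}
\|\hat\omega^+-\omega_d^+\|&\le Cd,\label{m1}\\
\|\theta^+\|&\le\max\{\|\theta\|-M,0\}+Cd,\label{m2}\\
|\Delta|&\le C(\|\theta\|+\|y_4\|+d),\label{m3}\\
E(t)+|y|&\le C(E(t_k)+d),\quad t\in[t_k,t_k+1].\label{m4}
\end{align}
\end{subequations}
\end{lem}

\begin{proof}
(a) Since $T_d\ge\delta$, there is $M_0>0$ such that $e_3^\top F\ge\delta/2$ for $y\in(M_0\B^3)^4$. On this set, $R_c,\omega_c,T,\tau$ are smooth functions of $y$ and of $(s,R_d,\omega_d,T_d,\dot T_d,\ddot T_d,\tau_d)$, which ranges over a compact set. The variables $\ddot T_d$ and $\tau_d$ first appear in $\dot\omega_c$, which is affine in them by the chain rule. At $y=0$, the four functions equal $R_d,\omega_d,T_d,\tau_d$. The mean value theorem therefore gives a constant $C_0$ with
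\begin{equation}\label{lip}
|(R_c,\omega_c,T,\tau)-(R_d,\omega_d,T_d,\tau_d)|\le C_0|y|.
\end{equation}
The choice $M=\min\{M_0,\delta/(4C_0)\}$ proves (a).

(b) Let $x^\circ$ be the unperturbed solution of \eqref{plant} from $\hat x(t_k)$ under \eqref{input}. At both ends of the maneuver, $u=u'=0$, so $S=I$ and $\dot S=0$. Also, $\eta(0)=0$, $\eta'(0)=y_4$, $\eta(1)=y_3$, and $\eta'(1)=0$. At the start, it follows that $QR_c=\hat R$ and $\omega_c=\omega_d+R_d^\top y_4=\hat\omega$. By uniqueness,
\[
R^\circ=QR_c,\qquad\omega^\circ=\omega_c.
\]
At the end, $\omega^\circ=\omega_d$ and $R^\circ R_d^\top=\exp[\theta+y_3]_\times$, because $y_3$ is parallel to $\theta$. The angle of this rotation is $\max\{\|\theta\|-M,0\}$.

Since $\|F\|S(F)e_3=F$, the translation satisfies
\begin{equation}\label{acc}
\dot v^\circ-\dot v_d=u+\big(Q\exp[\eta]_\times-I\big)\big(\tfrac{T_d}{m}R_de_3+u\big).
\end{equation}
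The last term has norm at most $C(\|\theta\|+\|y_4\|)$, as $\|\eta\|\le\|\theta\|+\|y_4\|$.

The solutions $x$ and $x^\circ$ have the same input and start within $d$ of each other. Because $\omega^\circ$ is bounded, the vector field is uniformly Lipschitz within unit distance of $x^\circ$. For small $d_1$, Gr\"onwall's inequality keeps $x$ within that distance and gives $|x-x^\circ|\le Cd$ during the maneuver. Adding the final measurement error proves \eqref{m1}--\eqref{m3}. Finally, Theorem~\ref{t:pos} and \eqref{y34} give $|z|+\|\theta\|+|y|\le C(E(t_k)+d)$. Together with \eqref{lip} and \eqref{acc}, this proves \eqref{m4}.
\end{proof}

Fix $M$ as in Lemma~\ref{l:man}. It remains to reach $\|\hat\omega-\omega_d\|\le M$ from an arbitrary state. Let $\mathcal T$ be the projection of $\U$ onto the torque coordinates. The set
\[
\mathcal T'=\{\tau:\tau+\tfrac\delta2\B^3\subset\mathcal T\}
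\]
is compact and convex, and it contains $\frac\delta2\B^3$ and almost all values of $\tau_d$. Put $H=\lambda_{\max}(J)K$. Choose $L$ such that, on $(H+1)\B^3$, the map $f$ is $L$-Lipschitz and $\|f\|+\|\tau\|+1\le L$ for all $\tau\in\mathcal T$. In particular, $L\ge1+\delta$. Define
\begin{equation}\label{par}
\begin{gathered}
h=\min\Big\{\frac{\delta}{16L^2},\frac{\lambda_{\min}(J)M}{3L}\Big\},\qquad\beta=\frac{\delta}{8L},\\
\mu=\frac{\delta h}{24},\qquad N=\Big\lceil\frac{2H}{\delta h}\Big\rceil+2,\qquad\sigma=\frac{\delta}{2\mu}\sat_\mu.
\end{gathered}
\end{equation}
These choices give $Lh\le1/16$, $3\mu\le Lh/8$, and $\beta<1$.

For $a\in H\B^3$, let $\xi(\cdot\,;a)$ solve
\begin{equation}\label{xi}
\xi'=-f(\xi)-\sigma(\xi),\qquad\xi(0)=a.
\end{equation}
The norm of $\xi$ never increases, and it decreases at rate $\delta/2$ while above $\mu$. Hence $\|\xi(Nh;a)\|\le\mu$. Traversed backward, $\xi$ is a motion from near rest to $a$ with torque in $\frac\delta2\B^3$. It serves as an artificial past for the reference.

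The controller state consists of:
\begin{itemize}
\item a mode $q\in\{0,1,2\}$ and a timer $s\in[0,h_q]$, where $h_0=h_1=h$ and $h_2=1$;
\item the maneuver parameters $y\in(M\B^3)^4$;
\item a register $w=(w_0,\dots,w_N)\in(H\B^3)^{N+1}$, a lag $\ell\in[0,N]$, and a held input $(T_h,\tau_h)\in\U$.
\end{itemize}
During flows, $\dot s=1$, the other controller states are constant, and
\[
(T,\tau)=\begin{cases}
(T_0,-\sigma(\hat\Pi)),&q=0\ \text{(braking)},\\
(T_h,\tau_h),&q=1\ \text{(replay)},\\
\text{given by \eqref{input}},&q=2\ \text{(tracking)}.
\end{cases}
\]
For a register $w'$, let $w'(\cdot)$ be its piecewise linear interpolation on $[0,N]$. For $\ell'\in[2,N]$, the operation $\mathrm{Replay}(w',\ell')$ sets $q^+=1$, $w^+=w'$, and $\ell^+=\ell'-\beta$. It also sets $\tau_h^+$ to the point of $\mathcal T$ nearest to
\begin{equation}\label{taustar}
\tau^*=\frac{w'(\ell'-1-\beta)-\hat\Pi}{h}-f(\hat\Pi),
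\end{equation}
and chooses any $T_h^+$ with $(T_h^+,\tau_h^+)\in\U$.

A jump occurs when $s=h_q$. It resets $s$ to zero and applies any one of the enabled rules below, leaving the other states unchanged. Rules (J2)--(J4) additionally require $\|\hat\omega-\omega_d\|\ge M$.
\begin{itemize}
\item[(J1)] If $\|\hat\omega-\omega_d\|\le M$, set $q^+=2$ and choose $y^+$ by \eqref{law} and \eqref{y34}.
\item[(J2)] If $q=0$ and $\|\hat\Pi\|\le2\mu$, apply $\mathrm{Replay}(w',N)$ with $w_i'=\xi(ih;\Pi_d)$.
\item[(J3)] If $q=1$ and $\ell\ge2$, apply $\mathrm{Replay}(w',\ell)$ with $w'=(\Pi_d,w_0,\dots,w_{N-1})$.
\item[(J4)] If $q=0$ and $\|\hat\Pi\|\ge2\mu$, or $q=1$ and $\ell\le2$, or $q=2$, set $q^+=0$.
\end{itemize}
Some rule is always enabled, and consecutive jumps are at least $h$ apart. The input lies in $\U$ in every mode, so \eqref{growth} excludes finite escape. Maximal solutions are therefore defined for all $t\ge0$.

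\begin{thm}\label{t:rate}
Let Assumption~\ref{a1} hold, and suppose that $d':=\max\{1,\lambda_{\max}(J)\}\,d\le\mu/4$. From any initial state of the vehicle and the controller, every maximal solution executes (J1) at some time $t_1\le C(1+\|\omega(0)\|)$.
\end{thm}

\begin{proof}
Follow a solution for as long as (J1) has not been executed. The first jump occurs by time $1$. A replay inherited from the initial state lasts at most $N/\beta+1$ jumps. Thus $q=0$ at some time bounded by $C$, and at that time $\|\Pi\|\le\|\Pi(0)\|+C$.

The map $\sigma$ is $\delta/(2\mu)$-Lipschitz. While $q=0$ and $\|\Pi\|\ge\mu$,
\[
\frac{d}{dt}\|\Pi\|\le-\frac\delta2+\frac{\delta d'}{2\mu}+d'\le-\frac\delta4.
\]
Once $\|\Pi\|\le\mu$, this bound persists in mode $0$ and implies $\|\hat\Pi\|<2\mu$. Hence (J2) is executed at a time $c_0\le C(1+\|\omega(0)\|)$.

Define the path
\[
\gamma(t)=\begin{cases}\xi(c_0-t;\Pi_d(c_0)),&t\le c_0,\\ \Pi_d(t),&t\ge c_0.\end{cases}
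\]
It stays in $H\B^3$, is $L$-Lipschitz, and satisfies
\begin{equation}\label{trail}
\dot\gamma-f(\gamma)\in\mathcal T'\quad\text{almost everywhere}.
\end{equation}
Let $\bar\gamma$ be its linear interpolation on the grid $c_0+h\mathbb Z$, which is also $L$-Lipschitz. Put
\[
c_k=c_0+kh,\quad\ell_k=N-k\beta,\quad a_k=c_k-\ell_kh,
\]
so that $a_{k+1}=a_k+(1+\beta)h$. The replay step at $c_k$ uses the lag $\ell_k$ and the register $w_i'=\gamma(c_k-ih)$. Its target in \eqref{taustar} is therefore $\bar\gamma(a_{k+1})$. With $\hat\Pi_k=\hat\Pi(c_k)$, the claim is that
\begin{equation}\label{ind}
\|\hat\Pi_k-\bar\gamma(a_k)\|\le3\mu
\end{equation}
up to and including the first $k$ with $\ell_k\le2$.

For $k=0$, this follows from (J2) and $\|\xi(Nh;\Pi_d)\|\le\mu$. Suppose that \eqref{ind} holds and $\ell_k>2$. Write
\[
\begin{aligned}
\tau^*={}&\Big(\frac{\bar\gamma(a_k+h)-\bar\gamma(a_k)}{h}-f(\hat\Pi_k)\Big)\\
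&+\frac{\bar\gamma(a_{k+1})-\bar\gamma(a_k+h)}{h}+\frac{\bar\gamma(a_k)-\hat\Pi_k}{h}.
\end{aligned}
\]
The first quotient is a convex combination of two consecutive slopes of $\bar\gamma$. It is thus a weighted mean of $\dot\gamma$ over two adjacent grid intervals, the first of which contains $a_k$. On these intervals, $\|\gamma-\hat\Pi_k\|\le2Lh+3\mu$. By \eqref{trail} and convexity, the expression in parentheses is within $L(2Lh+3\mu)\le\delta/4$ of $\mathcal T'$. The other two terms have norms at most $\beta L=\delta/8$ and $3\mu/h=\delta/8$. Hence $\tau^*\in\mathcal T$, and the applied torque equals $\tau^*$.

Since $3\mu+d'+Lh<1$, the momentum stays in $(H+1)\B^3$ on $[c_k,c_{k+1}]$, with $\|\Pi-\hat\Pi_k\|\le d'+Lh$. Integrating its dynamics and counting both measurement errors gives
\[
\begin{aligned}
\|\hat\Pi_{k+1}-\bar\gamma(a_{k+1})\|&\le2d'+hL(d'+Lh)+hd'\\
&\le4d'+L^2h^2\le\mu+\tfrac32\mu.
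\end{aligned}
\]
This proves \eqref{ind}.

At the first $k$ with $\ell_k\le2$, one has $k\le N/\beta$. Using $\bar\gamma(c_k)=\Pi_d(c_k)$,
\[
\|\hat\Pi_k-\Pi_d(c_k)\|\le3\mu+2Lh<\lambda_{\min}(J)M.
\]
Thus $\|\hat\omega-\omega_d\|<M$, and only (J1) is enabled.
\end{proof}

To express the closed loop as an autonomous system, let $r=(R_d,\omega_d,T_d,\dot T_d)$ range over the compact set specified by Assumption~\ref{a1}. Its dynamics form a differential inclusion, in which $(\tau_d,\ddot T_d)$ takes any value in
\[
\mathcal W(r)=\{\tau:(T_d,\tau)\in\U_\delta\}\times[-K,K].
\]
Let $\mathcal H$ be the unperturbed hybrid system whose state comprises $(r,\tilde p,\tilde v,R,\omega)$ and the controller state. Define
\[
V=E+|y|+|q-2|,\qquad\mathcal A=\{V=0\},
\]
and write $V_0=V(0,0)$. The set $\mathcal A$ is compact, and $V$ is equivalent to the distance to $\mathcal A$ up to constant factors.

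\begin{thm}\label{t:main}
There are $C,\bar d>0$, depending only on $m,J,\U,\delta,K$, with the following property. For every reference satisfying Assumption~\ref{a1}, every initial state of the vehicle and the controller, and every perturbation of size $d\le\bar d$, each solution has its input in $\U$ and satisfies
\begin{align}
V(t,j)&\le Cd&&\text{for }t\ge C(1+\rho_0),\label{settle}\\
V(t,j)&\le C(V_0+V_0^2+d)&&\text{for all }(t,j).\label{peak}
\end{align}
In particular, tracking is exact after a finite time when $d=0$. The system $\mathcal H$ is well-posed, and $\mathcal A$ is robustly globally asymptotically stable. For all $\lambda,B>0$, there is $\Gamma$ such that the solutions of $\mathcal H$ with $V_0\le B$ satisfy
\begin{equation}\label{exp}
V(t,j)\le\Gamma e^{-\lambda(t+j)}V_0.
\end{equation}
\end{thm}

\begin{proof}
Take $\bar d$ small enough for Lemma~\ref{l:man} and Theorem~\ref{t:rate}. It is reduced finitely many times below, always independently of the initial state.

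\emph{Settling time.} Rule (J1) is executed at some $t_1\le C(1+\rho_0)$. Choose $\bar d$ so that the terms $Cd$ in \eqref{m1} and \eqref{m2} are at most $M/2$. By \eqref{m1}, only (J1) is enabled at all later jumps, which occur at $t_k=t_1+k-1$.

By \eqref{m2}, the angle $\|\theta\|$ falls by at least $M/2$ per period while it exceeds $M$. Once it is at most $M$, it is at most $Cd$ at every subsequent jump. Hence $\|\theta\|+\|y_4\|\le Cd$ for $k\ge k_0=\lceil2\pi/M\rceil+2$. For these $k$, \eqref{m3} gives $|\Delta|\le Cd$, which is at most $\alpha/30$ for small $\bar d$.

Since $t_{k_0}\le C(1+\rho_0)$, the bounds \eqref{growth} and \eqref{horizon} show that the horizon at $t_{k_0}$ satisfies $n\le C(1+\rho_0)$. By Theorem~\ref{t:pos}, the horizon reaches $1$ within $n-1$ periods and stays there. Thus $|z|\le Cd$, and hence $E(t_k)\le Cd$, for all $k\ge k_0+n$. Now \eqref{m4} proves \eqref{settle}.

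\emph{Transient.} Suppose first that $V_0\le c$, where $c\in(0,1)$ is a small constant. Then $q=2$ initially. Until the first jump, the input is within $CV_0$ of the feedforward input, by Lemma~\ref{l:man}(a). Comparison with the reference through Gr\"onwall's inequality gives $V\le C(V_0+d)$ on that interval. For small $c$ and $\bar d$, the first jump must therefore use (J1), and so must all later jumps. By \eqref{settle}, settling takes a bounded number of periods. Applying \eqref{m4} that many times gives $V\le C(V_0+d)$ throughout.

Suppose next that $V_0>c$. Before the settling time, \eqref{growth} gives
\[
V\le C(1+\rho)^2\le C(1+\rho_0)^2\le C(V_0+V_0^2).
\]
Together with \eqref{settle}, the two cases prove \eqref{peak}.

\emph{Exponential estimate.} Let $d=0$ and $V_0\le B$. Then $V$ vanishes after a time $t_B$ that is uniform over these solutions. Before $t_B$, one has $V\le C(1+B)V_0$ and $j\le1+t_B/h$. Thus \eqref{exp} holds with $\Gamma=C(1+B)e^{\lambda(t_B+1+t_B/h)}$.

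\emph{Well-posedness.} The flow and jump sets are closed. The map $\mathcal W$ has a closed graph and nonempty, uniformly bounded, convex values. By Lemma~\ref{l:man}(a), the flow map is the image of $\mathcal W(r)$ under an affine map that depends continuously on the state. It therefore meets the basic conditions. Each jump rule has a closed domain and a closed graph, because $\mathcal N$, $\Log$, and the selection of $T_h$ have closed graphs, while $\xi$, interpolation, and projection onto $\mathcal T$ are continuous. The jump map is their finite union and is locally bounded. Hence $\mathcal H$ is well-posed.

All estimates up to a given time use the reference only up to that time. They therefore hold on the domain of every solution of $\mathcal H$. They imply global pre-asymptotic stability of $\mathcal A$, and robustness follows from the result recalled in Section~\ref{s2}.
\end{proof}

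\begin{rem}
Theorem~\ref{t:lower}(a) below allows $\rho_0$ to be replaced by $t^*$ in \eqref{settle}, so the controller solves Problem~\ref{p1}. In view of the Appendix, it also solves \cite[Problem 1]{martins26} for every reference admitted there.
\end{rem}

\section{Optimality Results}\label{s6}

The next theorem concerns the unperturbed system and arbitrary measurable inputs in $\U$, including those that use preview.

\begin{thm}\label{t:lower}
(a) Under Assumption~\ref{a1}, $\rho_0\le C(1+t^*)$.

(b) Under Assumption~\ref{a1}, if $\tilde p(0)=0$, every input gives $\sup_t\|\tilde p(t)\|\ge\|\tilde v(0)\|^2/(4A)$. The quadratic term in \eqref{peak} is thus necessary, and global exponential tracking is impossible.

(c) Let $x_d$ solve \eqref{plant} with bounded $\omega_d$ and any locally integrable input $(T_d,\tau_d)$. Suppose that some input in $\U$ achieves $E(t)\to0$. Then, for each $W>0$, the distance from $\U$ to the mean of $(T_d,\tau_d)$ over $[t,t+W]$ tends to zero. In particular, a periodic feedforward input must belong to $\U$ almost everywhere.

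(d) If $(\bar T,0)\in\U$, there are a reference satisfying Assumption~\ref{a1} with $\delta=0$ and arbitrarily small initial errors from which no input achieves $E(t)\to0$.
\end{thm}

\begin{proof}
(a) One has $\|\dot{\tilde v}\|\le2A$. If $x(t)=x_d(t)$, backward integration gives $\|\tilde v(0)\|\le2At$, $\|\tilde p(0)\|\le At^2$, and $\|\Pi(0)\|\le H+Ct$. Take the infimum over such $t$.

(b) Evaluate $\|\tilde p(t)\|\ge\|\tilde v(0)\|t-At^2$ at $t=\|\tilde v(0)\|/(2A)$.

(c) With $b=R_de_3$,
\[
\begin{aligned}
T-T_d&=mb^\top\dot{\tilde v}+T(1-b^\top Re_3),\\
\tau-\tau_d&=J\dot{\tilde\omega}-f(\Pi)+f(\Pi_d).
\end{aligned}
\]
Both right-hand sides have integrals over $[t,t+W]$ that tend to zero. For the first, integrate by parts and use the boundedness of $\dot b$. The mean of $(T,\tau)$ lies in $\U$ by convexity, which proves the first claim. For a periodic feedforward input, every interval mean then belongs to $\U$, and Lebesgue's differentiation theorem proves the second.

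(d) Take $R_d=I$ and $(T_d,\tau_d)=(\bar T,0)$. Every input gives $e_3^\top\dot{\tilde v}\le0$, so a negative vertical velocity error never shrinks.
\end{proof}

The constant in \eqref{settle} can be large, because the maneuvers use only the margin $\delta$. A distant vehicle can instead approach a bounded reference at almost full thrust. Since Theorem~\ref{t:main} accepts any positive margin, it can also stabilize this approach.

\begin{thm}\label{t:sharp}
In addition to Assumption~\ref{a1}, suppose that $\|p_d\|,\|v_d\|\le K$ and $(\bar T,0)\in\U$. For each $\varepsilon>0$, there are $C_\varepsilon,d_\varepsilon>0$ and a controller without preview, with values in $\U$, such that $E(t)\le Cd$ whenever $d\le d_\varepsilon$ and
\[
t\ge(1+\varepsilon)t^*+C_\varepsilon(1+\|\omega(0)\|).
\]
The constants are independent of the initial state and of the particular reference. The controller plans an auxiliary reference at $t=0$, and applies the feedback of Section~\ref{s5} first to that reference and then to $x_d$. The first stage is empty when $E(0)+d\le1$.
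\end{thm}

\begin{proof}
Consider a point mass with acceleration $a^*-ge_3$, where $\|a^*\|\le A$, starting from $(\hat p(0),\hat v(0))$. Let $\Theta$ be the least time $t\ge0$ at which it can have position in $(K+1+t)\B^3$ and velocity in $(K+1)\B^3$. Any input that steers $x(0)$ to $x_d(t)$ provides such an acceleration, namely $TRe_3/m$, because $d\le1$. Hence $\Theta\le t^*$, and $t^*<\infty$ by Theorem~\ref{t:main}. The least time is attained because the reachable sets are compact and depend continuously on time. If $E(0)+d\le1$, then $\Theta=0$. Fix a minimizing $a^*$ and extend it by zero after $\Theta$.

Let $\kappa\in(0,1)$, $T'=(1-\kappa)\bar T+\kappa T_0$, and $A'=T'/m$. Then $0\le A-A'\le\kappa A$, and convexity gives $(T',0)\in\U_{\kappa\delta}$. A rest-to-rest rotation about a fixed axis through at most $\pi$, with a cubic angle profile of duration $D$, has rate $O(D^{-1})$ and torque $O(D^{-2})$. Fix $D$ so that these are at most $K$ and $\kappa\delta/2$, respectively, and put $W=4D/\kappa$.

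The auxiliary reference $x_a$ starts from $(\hat p(0),\hat v(0),I,0)$ and has constant thrust $T'$. Divide time into windows of length $W$. On each window, $A'/A$ times the mean of $a^*$ lies in $A'\B^3$, so it is the midpoint of two vectors of norm $A'$. Assign one vector to each half of the window. At the start of each half, rotate the thrust axis to the assigned direction in time $D$, and then hold it. The resulting reference satisfies Assumption~\ref{a1} with margin $\kappa\delta/2$.

Over a complete window, the integral of $A'R_ae_3-a^*$ has norm at most $\kappa AW+4AD=2\kappa AW$. Therefore,
\[
\Big\|\int_0^t(A'R_ae_3-a^*)\,dt'\Big\|\le2\kappa At+2AW.
\]
It follows that
\[
\begin{aligned}
\|v_a(\Theta)\|&\le K+1+2\kappa A\Theta+2AW,\\
\|p_a(\Theta)\|&\le K+1+(1+2AW)\Theta+\kappa A\Theta^2.
\end{aligned}
\]
By Young's inequality,
\[
\|p_a(\Theta)\|^{1/2}+\|v_a(\Theta)\|\le C\sqrt\kappa\,\Theta+C_\kappa,
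\]
where $C_\kappa$ may depend on $\kappa$ and $C$ does not.

On $[0,\Theta]$, track $x_a$ with the feedback designed for margin $\kappa\delta/2$, and let $d$ be below the thresholds of Theorem~\ref{t:main} for both margins. The quantity $\rho$ computed relative to $x_a$ starts at no more than $2+\|\omega(0)\|$. It never exceeds $C_\kappa(1+\|\omega(0)\|)$, by \eqref{growth} before the settling time and by \eqref{settle} afterward. Relative to $x_d$, subadditivity then gives
\[
\rho(\Theta)\le C\sqrt\kappa\,\Theta+C_\kappa(1+\|\omega(0)\|).
\]
At time $\Theta$, start the feedback designed for $x_d$ and margin $\delta$, whose constants do not depend on $\kappa$. By \eqref{settle}, $E\le Cd$ from time
\[
(1+C\sqrt\kappa)\Theta+C_\kappa(1+\|\omega(0)\|)
\]
onward. Choosing $\kappa$ with $C\sqrt\kappa\le\varepsilon$ completes the proof.
\end{proof}

\section{Analytical Examples}\label{s7}

The first example uses the vehicle simulated in \cite{martins26}. It has $m=0.46$~kg, $J=\diag(2.24,2.9,5.3)\times10^{-3}$~kg\,m$^2$, a thrust limit of $7$~N, and a torque limit of $0.5$~N\,m on each axis. Consider the banked turn
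\[
\begin{aligned}
p_d&=g\varpi^{-2}(\cos\varpi t,\sin\varpi t,0),\\
R_d&=\exp(\varpi t[e_3]_\times)\exp(-\tfrac\pi4[e_2]_\times).
\end{aligned}
\]
Here $\omega_d=\varpi(1,0,1)/\sqrt2$, $T_d=\sqrt2\,mg\approx6.38$~N, and $\tau_d=\frac12(J_{11}-J_{33})\varpi^2e_2$. Theorems~\ref{t:main} and~\ref{t:sharp} therefore apply for $0<\varpi\le18$~rad/s.

In comparison, \cite[Assumption 1]{martins26} requires a thrust limit above $2mg\approx9.03$~N and excludes this turn at every rate. Its torque condition, evaluated with the tightest constants, has $U^*_{\omega_d}=3\varpi$ and $U^*_{\dot\omega_d}\approx36.96\varpi^2$. Even with unlimited thrust, that condition would require $\varpi<1.59$~rad/s.

The second example is the vertical loop
\[
p_d=2g\varpi^{-2}(\cos\varpi t,0,\sin\varpi t),
\]
flown by rotating about $e_2$. Its thrust ranges over $[mg,3mg]$ and points downward at the top, while its torque is $O(\varpi^2)$. For separate thrust and torque limits, Assumption~\ref{a1} holds at all small $\varpi$, provided that the thrust range contains $[mg,3mg]$ in its interior. The vertical acceleration reaches $2g$, so the loop violates the hypothesis of \cite{martins26} whatever the actuator limits.

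\section{Conclusion}\label{s8}

Under the regularity stated in Assumption~\ref{a1}, any positive actuation margin suffices for robust global tracking on $\mathrm{SE}(3)$ without preview. The tracking error vanishes within a constant multiple of $1+t^*$, and small perturbations leave a proportional residual error. For bounded references, with full thrust available at zero torque, the factor multiplying $t^*$ can be brought arbitrarily close to one, at the cost of an additive term affine in the initial spin rate. The results are analytical, and no simulation is reported. The design constants are conservative: as the margin decreases, the register grows and the guaranteed perturbation threshold shrinks. Finding their best dependence on the margin remains open.

\appendices
\section{Inclusion of the Earlier Reference Class}

Let a position and heading reference satisfy \cite[Assumption 1]{martins26}, whose notation is used here. Set $T_d=m\|\ddot p_d+ge_3\|$. Construct $R_d$ from the heading and the direction of $\ddot p_d+ge_3$ as in \cite[Eq.~(5)]{martins26}, and set $\tau_d=J\dot\omega_d-[J\omega_d]_\times\omega_d$. This defines a solution of the unperturbed system \eqref{plant}. By \cite[Eq.~(4a)]{martins26},
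\[
0<m(g-K_{a_3})\le T_d\le m\Big(g+\sqrt{K_{a_{1,2}}^2+K_{a_3}^2}\Big)<T_{\max}.
\]
The positive lower bound on $T_d$ and the bounds on jerk and snap make $\dot T_d$ and $\ddot T_d$ bounded.

The estimates in the proof of \cite[Lemma 1]{martins26}, with the feedback term set to zero, give $\|\omega_d\|\le U^*_{\omega_d}$ and $\|\dot\omega_d\|\le U^*_{\dot\omega_d}$. Since $J$ is diagonal there, for distinct $i,j,k$,
\[
|e_i^\top\tau_d|\le J_{ii}U^*_{\dot\omega_d}+\tfrac12|J_{jj}-J_{kk}|(U^*_{\omega_d})^2<e_i^\top\tau_{\max},
\]
where the last inequality is \cite[Eq.~(4b)]{martins26}.

Take $\U=[\frac12m(g-K_{a_3}),T_{\max}]\times\Omega_\tau$, which is contained in the input set of \cite{martins26}, and take $T_0=mg$. The strict inequalities above are uniform over the reference class, so a single pair $\delta,K$ satisfies Assumption~\ref{a1} for the whole class. Those references lie in a compact set and $(T_{\max},0)\in\U$, so the additional hypotheses of Theorem~\ref{t:sharp} also hold after enlarging $K$.

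\end{document}
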